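# A Short Proof That Ratio of Mediator Probability Weighting Identifies Natural Direct and Indirect Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hong (2010) showed that the mean of a nested counterfactual outcome equals a weighted mean of the outcomes observed in one treatment group. Her proof expands the counterfactual mean into conditional densities, transforms it into a mediation formula, and reassembles that formula into a weighted mean. I give a direct proof that holds one potential outcome fixed and averages over the mediator. It uses a single operation three times: exchanging the indicator of an event for its conditional probability. It needs no mediation formula, no density for the outcome or the covariates, and no appeal to Bayes' theorem. The same argument covers the theorems with and without post-treatment covariates. One further display covers continuous mediators.

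**Key Words**: Horvitz–Thompson identity; Identification; Mediation; Nested counterfactuals; Post-treatment covariates; Weighting.

## 1. Introduction

An investigator who finds that a treatment $A$ affects an outcome $Y$ often wants to know how much of the effect passes through a mediator $Z$. A tutoring program, for instance, may raise examination scores partly because tutored students complete more homework. Natural direct and indirect effects make this question precise (Pearl, 2001; Robins & Greenland, 1992). Both involve an outcome that no experiment reveals: the score a student would earn with tutoring, while doing only the homework that he or she would have done without it.

Hong (2010) proved that the mean of this outcome can be recovered by weighting treated units with a ratio of two mediator probabilities. Her Theorem 1 adjusts for pretreatment covariates. Her Theorem 2, which contains Theorem 1, also adjusts for post-treatment covariates.

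I prove both by viewing them as a problem of unequal-probability sampling. The observed outcome and the counterfactual outcome are two selections from the same list of potential outcomes, and the weight is the ratio of the two selection probabilities. The theorems and the weight are Hong's, and the sampling device is that of Horvitz and Thompson (1952). My contribution is the shorter derivation.

Section 2 sets out the notation. Section 3 lists the assumptions and reviews earlier proofs. Section 4 gives the rationale and states the theorems, and Section 5 concludes. The proofs are in the appendices.

## 2. Definition of the Natural Effects

### 2·1 Notation

Let $Z_a$ be a unit's mediator under treatment $a$, and let $Y_{az}$ be its real-valued outcome under treatment $a$ and mediator value $z$. The nested outcome $Y_{aZ_{a'}}$ equals $Y_{az}$ on the event $Z_{a'}=z$. For a unit with $A=a$ we observe $Z=Z_a$ and $Y=Y_{aZ_a}$. I write $1(B)$ for the indicator of an event $B$, and $pr_a$ and $E_a$ for probability and expectation given $A=a$.

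### 2·2 Natural Direct and Indirect Effects

For a binary treatment, the average natural direct effect is $E(Y_{1Z_0})-E(Y_{0Z_0})$, and the average natural indirect effect is $E(Y_{1Z_1})-E(Y_{1Z_0})$. It therefore suffices to identify $E(Y_{aZ_{a'}})$. The treatment values $a$ and $a'$ are arbitrary and are fixed from here on.

### 2·3 Covariates Measured Before and After Treatment

Let $X$ collect all pretreatment covariates used for adjustment, such as earlier grades. Let $L_a$ collect the post-treatment covariates under treatment $a$, such as school attendance. Their distributions are unrestricted.

When post-treatment covariates are present, my $X$ is Hong's combined set $X^+$. Her proof applies every assumption conditionally on this set, and I state the assumptions accordingly. Section 4·3 explains why this matters.

## 3. Existing Approaches to Proving Identification

### 3·1 The Assumptions

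The numbering is that of Hong (2010).

Assumption 1 (Treatment positivity). $pr(A=a\mid X)>0$ and $pr(A=a'\mid X)>0$.

Assumption 2\* (Mediator positivity). $pr(Z_a=z\mid A=a,X,L_a)>0$ for each mediator value $z$.

Assumption 4\* (Ignorable actual mediator). $Y_{az}\amalg Z_a\mid A=a,X,L_a$ for each $z$.

Assumption 6 (Treatment ignorable for the mediator). $Z_{a'}\amalg A\mid X$.

Assumption 7\* (Ignorable counterfactual mediator). $Y_{az}\amalg Z_{a'}\mid A=a,X,L_a$ for each $z$.

Assumption 8 (Treatment ignorable for the nested outcome). $Y_{aZ_{a'}}\amalg A\mid X$.

Assumption 9 (Counterfactual mediator unrelated to $L_a$). $Z_{a'}\amalg L_a\mid A=a,X$.

Assumptions 2, 4, and 7 are the starred assumptions with $L_a$ deleted. Because Assumption 2\* gives every mediator value positive probability, it describes a mediator with finitely or countably many values. Hong also allows densities in place of probabilities, and Section 4·3 treats that version.

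Define

$$q_z=pr(Z_a=z\mid A=a,X,L_a),\qquad r_z=pr(Z_{a'}=z\mid A=a',X),\qquad w=\frac{pr(A=a)}{pr(A=a\mid X)}.$$

These are functions of the covariates and are determined by the distribution of the observed data. By Assumption 1, the distribution of $X$ has the same null sets in the two treatment groups, so $r_z$ is well defined in group $a$. Hong's weight for a unit in that group is

$$W=w\,r_Z/q_Z. \qquad (1)$$

### 3·2 The Mediation Formula: the Standard Route

The usual derivation passes through the identity

$$E(Y_{aZ_{a'}})=E\Big[E_a\Big\{\sum_z r_z\,E_a(Y\mid Z=z,X,L_a)\;\Big|\;X\Big\}\Big]. \qquad (2)$$

Without $L_a$, this is Pearl's (2001) mediation formula. Proofs of that case appear in Imai, Keele, and Yamamoto (2010, Appendix A) and Ding (2023, Chapter 27).

Hong's proof has three stages. She first writes the counterfactual mean as a fourfold integral against densities for the outcome, the mediator, and the two sets of covariates. She then replaces two of these densities with observable ones, which gives (2). Finally she applies Bayes' theorem to the density of $X$ and regroups the factors into a weighted mean. Nguyen et al. (2023), in a setting without $L_a$, also start from the mediation formula and obtain the weight as a transformation of the covariate and mediator distributions.

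### 3·3 Related Weighting Arguments

Lange, Vansteelandt, and Bekaert (2012) used mediator probability ratios to fit marginal structural models, and Huber (2014) gave an equivalent weight in terms of treatment propensities. Linden (2026) provides a recent account of the method.

The closest antecedents of my proof are the following. Horvitz and Thompson (1952) treated outcomes as fixed and averaged over selection indicators. Rosenbaum (1987) applied such weighting to treatment assignment, and my last step is that familiar identity. The middle sum in (5) below corresponds to drawing the mediator at random with probabilities $r_z$. Pearl (2001) related such averages to nested counterfactuals, and VanderWeele, Vansteelandt, and Robins (2014) estimated them by weighting in the presence of post-treatment confounders. None of these results is assumed in the proof.

## 4. Weighting with the Potential Outcome Held Fixed

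### 4·1 Pretreatment Covariates Only

Suppose that there is no $L_a$. Take a unit in group $a$, and hold fixed its covariates and one of its potential outcomes, $Y_{az}$. This number becomes the observed outcome through the event $Z_a=z$, which has probability $q_z$. It becomes the nested outcome through the event $Z_{a'}=z$, which has probability $r_z$. Counting it $r_z/q_z$ times in the first event therefore makes its two expected contributions equal. Summing over $z$ accounts for the whole outcome, and the factor $w$ carries the result from group $a$ to the population.

THEOREM 1 (Hong, 2010). Suppose that Assumptions 1, 2, 4, 6, 7, and 8 hold and that $E(Y_{aZ_{a'}})$ exists. Let $W$ be given by (1) with $q_z=pr(Z_a=z\mid A=a,X)$. Then $E(WY\mid A=a)=E(Y_{aZ_{a'}})$.

Appendix 1 contains the proof.

### 4·2 Pretreatment and Post-Treatment Covariates Together

Now hold $L_a$ fixed as well. The first selection probability, $q_z$, may depend on it. By Assumption 9 the second is still $r_z$, so the reasoning is unchanged.

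THEOREM 2 (Hong, 2010). Suppose that Assumptions 1, 2\*, 4\*, 6, 7\*, 8, and 9 hold and that $E(Y_{aZ_{a'}})$ exists. Let $W$ be given by (1). Then

$$E(WY\mid A=a)=E(Y_{aZ_{a'}}).$$

Appendix 1 contains the proof. The choice $a=1$, $a'=0$ gives the cross-world mean in Section 2·2.

### 4·3 Continuous Mediators and the Reading of the Assumptions

For a continuous mediator the event $Z_a=z$ is null, so one must say how Assumptions 4\* and 7\* bear on the nested outcomes. Either of two readings suffices.

(i) *Structural reading.* $Y_{az}=\phi(z,X,L_a,U)$ for a measurable $\phi$ and a random element $U$. Given $A=a$, $X$, and $L_a$, each of $Z_a$ and $Z_{a'}$ is independent of $U$.

(ii) *Distributional reading.* Given $A=a$, $X$, and $L_a$, the conditional distribution of $Y_{aZ_a}$ given $Z_a=z$ and that of $Y_{aZ_{a'}}$ given $Z_{a'}=z$ have a common version. This is the equality that Hong displays in her Section 4·2 and uses in her proof.

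THEOREM 3 (Density form of Hong's theorems). Let $q_z$ and $r_z$ be jointly measurable conditional densities with respect to a $\sigma$-finite measure $\nu$, with mediator positivity meaning $q_z>0$. Then Theorems 1 and 2 hold under either reading (i) or reading (ii).

Appendix 2 contains the proof.

Two examples, which the proofs do not use, show that the conventions adopted here cannot simply be dropped.

First, independence for each separate $z$ is insufficient for a continuous mediator. Take no covariates and let $A,Z_0,Z_1$ be independent, with $A$ a fair coin and both mediators uniform on $(0,2)$. Put $Y_{az}=1(Z_0=z)$. Each $Y_{az}$ is almost surely zero, and hence independent of everything. Yet $E(WY\mid A=1)=0$ while $Y_{1Z_0}=1$. Gill and Robins (2001) discuss related difficulties with continuous treatments.

Second, the assumptions must hold given the covariates that enter the weight, because of the well-known effect of conditioning on a collider. Let $A,Z_0,Z_1,C$ be independent fair binary variables, let $L_a$ be constant, and put $Y_{az}=zC$. Let $V$ equal $Z_0$ or $C$ according to a further fair coin. All the assumptions hold with no covariates, and Assumption 9 also holds given $V$. If $V$ enters the weight, however,

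$$E(WY\mid A=1)=E\{E(Z_0\mid V)\,E(C\mid V)\}=\tfrac12\big(\tfrac9{16}+\tfrac1{16}\big)=\tfrac5{16},$$

whereas $E(Y_{1Z_0})=\tfrac14$.

## 5. Conclusion

The assumptions behind ratio of mediator probability weighting specify three selection probabilities: one for the actual mediator, one for the counterfactual mediator, and one for the treatment. Once these are written down, the theorem follows from the definition of conditional probability. The density factorization, the intermediate formula (2), and the inversion by Bayes' theorem all drop out.

The proof also shows what is dispensable. Mediator positivity serves only to give $(r_z/q_z)q_z=r_z$, so it is enough that $q_z>0$ wherever $r_z>0$, with $0/0$ read as $0$. For a discrete mediator, the argument involves one potential outcome and one mediator at a time, so no further joint independence is needed. Finally, replacing each outcome by the indicator that it lies in a given set shows that the same weight identifies the entire distribution of $Y_{aZ_{a'}}$.

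## Appendix 1
## Proof of Theorems 1 and 2

Theorem 1 is the case of Theorem 2 in which $L_a$ is constant, so that Assumption 9 holds automatically. We may take the outcomes to be nonnegative, since their positive and negative parts satisfy the same assumptions. Sums and expectations then commute. The only tool is the defining property of conditional probability: for $g\ge0$,

$$E\{g(H)\,1(B)\}=E\{g(H)\,pr(B\mid H)\}. \qquad (3)$$

For each $z$, let $H_z=(X,L_a,Y_{az})$. Then

$$pr_a(Z_a=z\mid H_z)=q_z,\qquad pr_a(Z_{a'}=z\mid H_z)=r_z. \qquad (4)$$

The first equality follows from Assumption 4\*. In the second, Assumption 7\* removes $Y_{az}$ from the conditioning, Assumption 9 removes $L_a$, and Assumption 6 changes $A=a$ to $A=a'$.

Since $w$, $q_z$, $r_z$, and $Y_{az}$ are functions of $H_z$, two applications of (3) give

$$E_a(WY)=\sum_z E_a\Big\{w\frac{r_z}{q_z}Y_{az}\,1(Z_a=z)\Big\}=\sum_z E_a(w\,r_zY_{az})=\sum_z E_a\{w\,Y_{az}\,1(Z_{a'}=z)\}. \qquad (5)$$

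The last sum is $E_a(wY_{aZ_{a'}})$. By Assumption 8 and a third application of (3), with $H=(X,Y_{aZ_{a'}})$,

$$E_a(wY_{aZ_{a'}})=E\Big\{\frac{Y_{aZ_{a'}}\,1(A=a)}{pr(A=a\mid X)}\Big\}=E(Y_{aZ_{a'}}). \qquad (6)$$

□

## Appendix 2
## Proof of Theorem 3

Again take the outcomes to be nonnegative. Under reading (i), let $H=(X,L_a,U)$. Under reading (ii), let $H=(X,L_a)$ and let $\phi(z,H)$ be the mean of the common conditional distribution. In both cases $E_a(Y_{aM}\mid M,H)=\phi(M,H)$ for $M=Z_a$ and for $M=Z_{a'}$.

As in (4), given $A=a$ and $H$, the mediators $Z_a$ and $Z_{a'}$ have densities $q_z$ and $r_z$. Hence

$$E_a(WY)=E_a\Big\{w\int\frac{r_z}{q_z}\,\phi(z,H)\,q_z\,\nu(dz)\Big\}=E_a\{w\,\phi(Z_{a'},H)\}=E_a(wY_{aZ_{a'}}).$$

Equation (6), which does not use discreteness of the mediator, finishes the argument. □
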